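# GLOBAL SOLUTION OF BOUNDARY SEMILINEAR ELLIPTIC CONTROL PROBLEMS IN THE PLANE: COMPLEXITY AND THE NUMBER OF HOLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Neumann boundary control of a strongly monotone semilinear elliptic equation with Lipschitz data. The domain is a nondegenerate plane polygon with $g$ holes, given by a quasi-uniform triangulation of size $h_0$. Neither convexity nor a second order condition is assumed. We prove that a piecewise constant control whose cost is within $\varepsilon$ of the global infimum can be computed in time $\exp(C\sqrt{g+1}\,\log^3(1/(\varepsilon h_0)))$. Under the exponential time hypothesis, both the square root and the cube are optimal in the worst case over the data, already for the Laplace equation. If $g$ is unrestricted, approximating the infimum is NP-hard.

**Key words.** Boundary control, semilinear elliptic equation, global optimization, treewidth, computational complexity

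**AMS subject classifications.** 49M25, 65N30, 90C26, 68Q17, 68Q25

**1. Introduction.** The numerical analysis of semilinear boundary control by Casas, Mateos and Tröltzsch [6] has two starting points. Their convergence theorem starts from *global* solutions of the discrete problems. Their error estimate starts from a local solution that satisfies a second order sufficient condition. Neither explains how to find a global solution, and the SQP method in their experiments is local. Since semilinear control problems can have several minimizers [20], it is natural to ask what a guaranteed global solution costs.

We answer this question in the plane, and the answer depends on the topology of the domain. Let the data be Lipschitz, let the state equation be strongly monotone, and let the domain be a polygon with $g$ holes, triangulated with mesh size $h_0$. The precise assumptions are (A1)–(A4) below. The cost functional may be nonconvex in both state and control, and the control may be restricted to finitely many values. We show that an $\varepsilon$-optimal control can be computed in time

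$$\exp\Big(C\sqrt{g+1}\,\log^3\frac1{\varepsilon h_0}\Big),\tag{1.1}$$

where $C$ depends only on the constant in the assumptions (Theorem 4.4). For a fixed polygon this is quasi-polynomial in $1/\varepsilon$. The discrete problem of [6] itself can be solved globally to any accuracy in a similar time (Theorem 4.2).

Under the exponential time hypothesis (ETH), the constant $C$ in (1.1) cannot be replaced by a certain absolute constant $c>0$. This is so on the unit square, and with the same $c$ for $g=k^2$ holes, for every $k$. Without a bound on $g$, the problem is NP-hard (Corollary 5.4). The lower bounds concern the worst case over the data, and the hard instances have a Tikhonov parameter smaller than $\varepsilon$. The algorithm is meant to establish a complexity bound, and we make no claim of practical efficiency.

The upper bound rests on two facts. First, in a square whose distance to the boundary is at least a fixed multiple of its size, every state can be described to accuracy $\delta$ by $O(\log^2(1/\delta))$ bits. Second, a decomposition into such squares is a planar graph in which every vertex is logarithmically close to one of the $g+1$ boundary components. It therefore has small separators. For the lower bound we fill these separators to capacity. A weight in the cost selects about $\log^2(1/\varepsilon)$ Fourier modes around each hole, and these modes enforce as many equations between integers of $\log(1/\varepsilon)$ bits.

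Let us place this among earlier results. Later work on the problem of [6], such as [15], improves the local error estimates. Ahmad Ali, Deckelnick and Hinze [1] certify global optimality in distributed control when the adjoint state is small enough. Lower bounds for branch-and-bound methods are constructed in [16, 21]. Houska and Chachuat [11] give a complete search in Hilbert space with a run-time bound. Such a search is exponential in the number of control coefficients to be resolved, which here is in general a power of $1/\varepsilon$. Methods that exploit a low rank of the nonconvexity [24] have an exponent that grows with this rank. We know of no earlier bound below $\exp(\varepsilon^{-c})$ for the present class, and of no matching lower bound.

Several tools come from other fields. Iterated Caccioppoli inequalities are used for linear equations in [2, 10], and iterated coverings for attractors in [7]. Coarsening away from the boundary is used for control problems in [4]. Treewidth is used for polynomial optimization in [5], and logarithmic treewidth in hyperbolic geometry in [14]. The lower bound borrows a grid arrangement from [17], two-phase routing from [23], a product estimate from [18], and the idea of mediating an interaction by an auxiliary variable from [19].

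**2. The Control Problem.** We study

$$\text{(P)}\quad\begin{cases}\displaystyle\inf J(u)=\int_\Omega L(x,y_u)\,dx+\int_\Gamma l(x,y_u,u)\,d\sigma,\\[2mm] u\in U^{ad}=\{u\in L^\infty(\Gamma)\mid u(x)\in K\text{ a.e.}\},\end{cases}$$

where $y_u$ solves

$$-\Delta y=a_0(x,y)\ \text{ in }\Omega,\qquad \partial_\nu y=b_0(x,y)+u\ \text{ on }\Gamma.\tag{2.1}$$

Put $a(y,z)=\int_\Omega\nabla y\cdot\nabla z\,dx$ and

$$\langle A(y),z\rangle=a(y,z)-\int_\Omega a_0(x,y)z\,dx-\int_\Gamma b_0(x,y)z\,d\sigma .$$

We fix $\Lambda\ge1$ and make the following assumptions.

**(A1)** $\Omega\subset(0,1)^2$ is a connected open polygon whose Lipschitz boundary $\Gamma$ has $g+1$ components. It is given by a conforming triangulation $\mathcal T_{h_0}$, $h_0\le1/2$. Each triangle has diameter at most $h_0$ and contains a disc of diameter $h_0/\Lambda$. The angles of $\Omega$ lie in $[1/\Lambda,2\pi-1/\Lambda]$. Each corner has distance at least $h_0/\Lambda$ from the sides that do not contain it.

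**(A2)** $K\subset[-\Lambda,\Lambda]$ is a nonempty union of at most $\Lambda$ points and closed intervals. Their end points, the coordinates of the nodes and $h_0$ are rational, with denominators at most $h_0^{-\Lambda}$.

**(A3)** The functions $a_0,b_0,L,l$ are bounded by $\Lambda$ at $y=0$. They are Lipschitz with constant $\Lambda$ jointly in all variables. For $b_0$ and $l$ this is required on each side of $\Gamma$ separately.

**(A4)** $\langle A(y)-A(z),y-z\rangle\ge\Lambda^{-1}\|y-z\|^2_{H^1(\Omega)}$ for all $y,z\in H^1(\Omega)$.

Algorithms are deterministic Turing machines. They may query the four functions at rational points to any number of digits. Until the end of §4, $C$ and $c$ denote positive constants that depend only on $\Lambda$.

REMARK 2.1. *The problems of [6] fit into this setting if their geometry and control bounds are rational and their data are Lipschitz in $x$, locally uniformly in the other variables. Their states are bounded by some $M$. For $|y|>M$ one continues $a_0$ and $b_0$ with slope $-1$, and $L$ and $l$ as constants in $y$. This changes neither the states nor $J$. Then (A4) follows from the monotonicity assumptions of [6] and Poincaré's inequality.*

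Let $\mathcal T_h$ arise from $\mathcal T_{h_0}$ by uniform refinement. Let $Y_h$ be the space of continuous piecewise linear functions, with nodal basis $\{e_p\}$ and interpolation operator $I_h$. The discrete state $y_h(u)\in Y_h$ is defined by

$$\langle A(y_h(u)),z\rangle=\int_\Gamma uz\,d\sigma\qquad\forall z\in Y_h.\tag{2.2}$$

Replacing $y_u$ by $y_h(u)$ in $J$ gives $J_h$. As in [6], problem $(\mathrm P_h)$ consists in minimizing $J_h$ over the set $U_h^{ad}$ of admissible controls that are constant on each boundary edge.

By (A3) and (A4), both state equations are uniquely solvable. The length of $\Gamma$ and the norm of the trace operator $H^1(\Omega)\to L^2(\Gamma)$ are at most $h_0^{-C}$. Hence

$$\|y_u\|_{H^1(\Omega)}+\|y_h(u)\|_{H^1(\Omega)}\le h_0^{-C},\qquad\|y_h(u)\|_{L^\infty(\Omega)}\le h^{-C}\qquad\forall u\in U^{ad}.\tag{2.3}$$

**3. Local Approximation of the Discrete States.** In this section $Q\subset\Omega$ is a closed dyadic square of side $r>h$, at distance at least $4r$ from $\Gamma$ in the maximum norm. We write $Q(t)$ for the concentric square of half side $t$.

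Given an integer $N\ge1$, put $d=r/N$. For $0\le n\le N$ let

$$t_n=2r-nd\ \text{ if }d\ge8h,\qquad t_n=2r\ \text{ otherwise}.$$

Let $\omega_n\subset Q(3r)$ be the union of the triangles that meet $Q(t_n)$. We give $Y_n=Y_h|_{\omega_n}$ the norm

$$\|w\|_n^2=\|\nabla w\|^2_{L^2(\omega_n)}+r^{-2}\|w\|^2_{L^2(\omega_n)}.$$

Let $Y_n^0$ be the span of the $e_p$ with $p\in Q(t_n)$, and let

$$H_n=\{w\in Y_n\mid a(w,z)=0\ \ \forall z\in Y_n^0\}.$$

Friedrichs' inequality gives $\|z\|_n\le C\|\nabla z\|_{L^2}$ on $Y_n^0$. Consequently $Y_n=H_n\oplus Y_n^0$, and the projection onto $H_n$ along $Y_n^0$ has norm at most a constant $C_1$.

LEMMA 3.1. *For every $\vartheta>0$ and $n<N$ there is a subspace $H_n^0\subset H_n$ of codimension at most $C_\vartheta N$, given by explicit rational equations, on which $\|w\|_{n+1}\le\vartheta\|w\|_n$.*

*Proof.* The dimension of $H_n$ is the number of nodes of $\omega_n$ outside $Q(t_n)$, which is at most $Cr/h$. If $d<8h$, this is at most $CN$, and we take $H_n^0=\{0\}$.

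Let $d\ge8h$. For an integer $q$, tile the frame $F=Q(t_n)\setminus Q(t_{n+1})$ by at most $Cq^2N$ squares of side $d/q$. Let $H_n^0$ consist of the $w\in H_n$ with mean zero on each tile. Poincaré's inequality gives

$$\|w\|_{L^2(F)}\le(d/q)\|w\|_n\qquad\forall w\in H_n^0.$$

Choose $\eta$ with $\eta=1$ on $Q(t_n-3d/4)$, $\eta=0$ outside $Q(t_n-d/2)$ and $|\nabla\eta|\le C/d$. Then $z=I_h(\eta w)$ and $z'=I_h(\eta^2w)$ belong to $Y_n^0$, and $z=w$ on $\omega_{n+1}$. The stiffness matrix has zero row sums, so that

$$a(v,v')=-\sum_{pp'}a(e_p,e_{p'})(v_p-v_{p'})(v'_p-v'_{p'}),$$

where the sum runs over the edges. Since $a(w,z')=0$,

$$a(z,z)=a(z,z)-a(w,z')=-\sum_{pp'}a(e_p,e_{p'})(\eta_p-\eta_{p'})^2w_pw_{p'}\le Cd^{-2}\|w\|^2_{L^2(F)}.$$

For the last step, note that each contributing edge belongs to a triangle contained in $F$. Therefore $\|w\|_{n+1}\le\|z\|_n\le(C/q)\|w\|_n$, and it suffices to take $q$ large. ∎

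THEOREM 3.2. *There is $r_0=r_0(\Lambda)>0$ with the following property. If $r\le r_0$ and $0<\delta\le h$, one can compute in time $\exp(C\log^2(1/\delta))$ a set $\mathcal N_Q$ of rational vectors indexed by the nodes in $Q$. For every $u\in U^{ad}$, some element of $\mathcal N_Q$ differs from $y_h(u)$ by at most $\delta$ at each of these nodes.*

*Proof.* By (2.3) there is $\delta_0=h^{-C}$ with $\|y_h(u)\|_0\le\delta_0$ for all admissible $u$. Put $\delta_n=2^{-n}\delta_0$. Starting from $\mathcal N_0=\{0\}$, we construct sets $\mathcal N_n\subset Y_n$ such that every $y=y_h(u)$ satisfies $\|y-v\|_n\le\delta_n$ for some $v\in\mathcal N_n$.

For $v\in\mathcal N_n$ define $\tilde v\in v+Y_n^0$ by the linear equation

$$a(\tilde v,z)=\int_\Omega a_0(x,v)z\,dx\qquad\forall z\in Y_n^0.$$

Suppose that $\|y-v\|_n\le\delta_n$, and write $y-\tilde v=w+e$ with $w\in H_n$ and $e\in Y_n^0$. Then $w$ is also the projection of $y-v$, so $\|w\|_n\le C_1\delta_n$. By (2.2),

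$$a(e,z)=\int_\Omega\big(a_0(x,y)-a_0(x,v)\big)z\,dx\qquad\forall z\in Y_n^0.$$

Taking $z=e$ gives $\|e\|_n\le Cr^2\delta_n$. We fix $r_0$ so that this is at most $\delta_n/8$.

Apply Lemma 3.1 with $\vartheta=1/(8C_1)$. Split $w=w^0+w^1$ orthogonally in $Y_n$, with $w^0\in H_n^0$. Then $\|w^0\|_{n+1}\le\delta_n/8$. The component $w^1$ lies in the ball of radius $C_1\delta_n$ of a Euclidean space of dimension $m\le CN$, and this space does not depend on $y$ or $v$.

In that space take the points of a cubic lattice of spacing $\delta_n/(8\sqrt m)$ that have norm at most $(C_1+1)\delta_n$. By a comparison of volumes there are at most $C^m$ of them. One of them is within $\delta_n/16$ of $w^1$.

Let $\mathcal N_{n+1}$ consist of all sums of a function $\tilde v$ and such a lattice point, restricted to $\omega_{n+1}$ and computed to accuracy $\delta_n/8$. The four errors add up to less than $\delta_n/2$. This completes the induction, and $|\mathcal N_N|\le C^{N^2}$.

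An inverse inequality bounds the final nodal error by $Ch^{-1}\delta_N$. This is at most $\delta$ for some $N\le C\log(1/\delta)$. All functions constructed have norm at most $C^N\delta_0\le\delta^{-C}$. Each is obtained by rational linear algebra and by quadrature of integrands with Lipschitz constant at most $\delta^{-C}$. This takes time $\delta^{-C}$ per function. ∎

**4. Global Solution by Dynamic Programming.** A tree decomposition of a graph is a tree of vertex sets, called bags, with two properties. Each edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. The treewidth is the least possible size of the largest bag, minus one. We use two known facts.

**(F1)** If every vertex of a planar graph is within distance $\rho\ge1$ of one of $q$ given vertices, the treewidth is $O(\rho\sqrt q)$; see [9].

**(F2)** Consider a sum of terms with values in $\mathbb Q\cup\{+\infty\}$, in variables that have at most $s\ge2$ values each. Join two variables if they occur in a common term. If this graph has treewidth $w$, the minimum and a minimizer can be found with $s^{O(w+1)}$ times polynomially many operations. This includes finding a decomposition; see [3] and [8, Chapter 7].

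**4.1. The Discrete Problem.** Starting from $[0,1]^2$, divide a square of side $r$ into four whenever $r>h$ and one of the following holds: $r>r_0$, or its distance to $\Gamma$ in the maximum norm is less than $4r$. Call the resulting squares *leaves*.

This rule implies that touching leaves have sides within a factor two of each other. It also implies that a leaf containing a point at distance $s$ from $\Gamma$ has side at least $c\max(s,h)$. A leaf is *large* if its side exceeds $h$ and it meets $\Omega$. Theorem 3.2 applies to every large leaf.

Assign each node that lies in a large leaf to one such leaf, and call the other nodes *free*. For $0<\delta\le h$ we introduce three kinds of variables:

- for each large leaf $Q$, an element of $\mathcal N_Q$, which gives the values at the nodes assigned to $Q$;
- for each free node, a multiple of $\delta$ in $[-h^{-C},h^{-C}]$, an interval chosen large enough for (2.3);
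- for each boundary edge, an element of a $\delta$-dense subset of $K$ with at most $C/\delta$ elements.

A choice of all variables defines a pair $(Y,u)\in Y_h\times U_h^{ad}$. The *local terms* are the integrals of $L(x,Y)$ over single triangles, the integrals of $l(x,Y,u)$ over single boundary edges, and the residuals

$$R_p(Y,u)=\langle A(Y),e_p\rangle-\int_\Gamma ue_p\,d\sigma.$$

Each local term involves only the star of one node.

LEMMA 4.1. *The graph that joins variables occurring in a common local term has treewidth at most $C\sqrt{g+1}\,\log(1/h)$.*

*Proof.* Call the components of the sets $\operatorname{int}Q\cap\Omega$, $Q$ a leaf, *pieces*. A large leaf is one piece. Any other leaf meets boundedly many triangles, and so has boundedly many pieces.

Let the vertices of $\mathcal G$ be the pieces and the $g+1$ components of $\mathbb R^2\setminus\bar\Omega$. Join two of them if their boundaries share a segment. These regions are connected and disjoint, so $\mathcal G$ is planar.

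Take a point of a piece and the segment from it to a nearest point of $\Gamma$. The regions whose closures meet this segment form a connected subgraph, which contains a component of $\mathbb R^2\setminus\bar\Omega$. The part of the segment at distance between $s$ and $2s$ from $\Gamma$ meets at most $C$ leaves, and so does the part at distance less than $h$. Hence the subgraph contains at most $C\log(1/h)$ pieces. By (F1), $\mathcal G$ has treewidth at most $C\sqrt{g+1}\log(1/h)$. The same holds for its subgraph $\mathcal G'$ of pieces, which has bounded degree.

Attach each variable to a piece. A large leaf is attached to itself, a free node to a piece whose closure contains it, and a boundary edge to the piece of one of its end points. Each piece receives boundedly many variables.

Consider a local term, and the union of the interiors of the stars of the nodes it involves. This is a connected open subset of $\Omega$ of diameter at most $4h$. It meets boundedly many pieces, among them those of all variables of the term. So these pieces are within a bounded distance $\rho_0$ of each other in $\mathcal G'$.

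In a tree decomposition of $\mathcal G'$, replace each bag by the set of variables whose pieces are within distance $\rho_0$ of that bag. Balls in $\mathcal G'$ are connected, so the result is a tree decomposition of the graph in the statement. The bags grow by a bounded factor. ∎

THEOREM 4.2. *Assume (A1)–(A4) and let $0<\varepsilon\le1$. One can compute a number within $\varepsilon$ of $\min(\mathrm P_h)$, and a control $u_h\in U_h^{ad}$ with $J_h(u_h)\le\min(\mathrm P_h)+\varepsilon$, in time*

$$\exp\Big(C\sqrt{g+1}\,\log\frac1h\,\log^2\frac1{\varepsilon h}\Big).$$

*Proof.* If the nodal values of $Y$ and the values of $u$ change by at most $\delta$, each $R_p$ changes by at most $C_2\delta$. Compute all local terms to accuracy $\delta$. Call a choice of the variables feasible if every computed residual has modulus at most $(C_2+1)\delta$. Among the feasible choices, minimize the sum of the computed cost terms, and let $V$ be the minimum.

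Given $u\in U_h^{ad}$, round its values, and choose the other variables within $\delta$ of $y_h(u)$. This is possible by Theorem 3.2 and (2.3). The choice is feasible by (2.2). Hence

$$V\le\min(\mathrm P_h)+h^{-C}\delta.$$

Conversely, let $(Y,u_h)$ be a minimizing feasible choice, and put $e=Y-y_h(u_h)$. By (A4) and an inverse inequality,

$$\Lambda^{-1}\|e\|^2_{H^1(\Omega)}\le\sum_pR_p(Y,u_h)\,e(p)\le h^{-C}\delta\,\|e\|_{H^1(\Omega)}.$$

Therefore $J_h(u_h)\le V+h^{-C}\delta$. Both accuracy claims follow if $\delta$ is a rational number comparable to $\varepsilon h^{C'}$, with $C'$ large.

Each variable has at most $\exp(C\log^2(1/\delta))$ values, and infeasibility is expressed by local terms equal to $+\infty$. The running time follows from Lemma 4.1 and (F2). ∎

**4.2. The Continuous Problem.** We need an error estimate that uses no optimality condition and whose constant depends polynomially on the geometry.

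LEMMA 4.3. *Let $h=4^{-j}h_0$ with $j\ge C$. For every $u\in U^{ad}$ there is $u_h\in U_h^{ad}$ such that*

$$|J(u)-J_h(u)|+|J(u)-J(u_h)|\le h_0^{-C}2^{-j/2}.$$

*Proof.* In a bounded Lipschitz domain, a function $v\in H^1$ with square integrable $\Delta v$ and $\partial_\nu v$ belongs to $H^{3/2}$. The constant in the corresponding estimate depends only on the Lipschitz character and the size of the domain; see [13] and [6, Lemma 2.2].

By (A1), we can cover $\bar\Omega$ by $h_0^{-C}$ discs of radii comparable to $h_0$ whose doubles meet $\Omega$ in a disc, a half disc or a sector with opening in $[1/\Lambda,2\pi-1/\Lambda]$. Let $\{\chi_i\}$ be a subordinate smooth partition of unity. By scaling and (2.3), each $\chi_iy_u$ has $H^{3/2}$ norm at most $h_0^{-C}$ on its doubled disc intersected with $\Omega$. Interpolating each of them and summing gives

$$\|y_u-I_hy_u\|_{H^1(\Omega)}\le h_0^{-C}h^{1/2}.$$

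Céa's lemma for the strongly monotone Lipschitz operator $A$ gives the same bound for $y_u-y_h(u)$, and so for $J(u)-J_h(u)$.

Put $H=2^{-j}h_0$, and let $\Pi_H$ average over the boundary edges of $\mathcal T_H$. The trace and Poincaré inequalities on each boundary triangle give

$$\|z-\Pi_Hz\|_{L^2(\Gamma)}\le CH^{1/2}\|z\|_{H^1(\Omega)}.\tag{4.1}$$

On each of these edges let $u^*$ be the nondecreasing rearrangement of $u$. It takes its values in $K$. On each boundary edge of $\mathcal T_h$ let $u_h$ be the value of $u^*$ at the midpoint. By monotonicity,

$$\|u^*-u_h\|_{L^1(\Gamma)}\le2\Lambda\,2^{-j}|\Gamma|.$$

Since $\Pi_H(u-u^*)=0$, it follows from (4.1) and (A4) that $\|y_u-y_{u_h}\|_{H^1(\Omega)}\le h_0^{-C}2^{-j/2}$.

It remains to compare the integrals of $l(x,y_u,u)$ and $l(x,y_u,u^*)$. On each coarse edge, replace $x$ by the midpoint and $y_u$ by $\Pi_Hy_u$. By (4.1) this costs at most $h_0^{-C}H^{1/2}$. The two integrals then coincide, because $u$ and $u^*$ have the same distribution on each coarse edge. The Lipschitz continuity of $L$ and $l$ completes the proof. ∎

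THEOREM 4.4. *Assume (A1)–(A4) and let $0<\varepsilon\le1$. In the time (1.1) one can compute a number within $\varepsilon$ of $\inf(\mathrm P)$ and a piecewise constant $u_h\in U^{ad}$ with $J(u_h)\le\inf(\mathrm P)+\varepsilon$.*

*Proof.* Choose $j\le C\log(1/(\varepsilon h_0))$ so that the bound in Lemma 4.3 is at most $\varepsilon/4$. Then $|\min(\mathrm P_h)-\inf(\mathrm P)|\le\varepsilon/2$. Apply Theorem 4.2 with accuracy $\varepsilon/4$. ∎

**5. Optimality of the Running Time.** A *formula of size $N$* is a conjunction of at most $N$ clauses, each with at most three literals, in at most $N$ Boolean variables, each occurring at most three times. Satisfiability of such formulas is NP-complete [22].

ETH asserts that, for some $c_0>0$, 3-SAT in $n$ variables cannot be decided in time $O(2^{c_0n})$. By the sparsification lemma [12] and the reduction in [22], it implies the following: for some $c_1>0$, formulas of size $N$ cannot be decided in time $O(2^{c_1N})$.

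Throughout this section, $D=m^2$ with $m$ a sufficiently large integer, and $1\le k\le2^D$. All constants are absolute. A quantity is *moderate* if it is at most $2^{O(D)}$ in modulus, and *negligible* if it is at most $2^{-D^2+O(D)}$.

**5.1. A System of Integer Equations.** We call the elements $\pi$ of $\{1,\dots,k\}^2$ *cells*.

LEMMA 5.1. *From a formula of size $kD^3$ one can construct, in moderate time, unknowns $x_i$, finite sets $S_i\subset\mathbb Z$ and integer matrices $M_\pi$ with the following properties.*

1. *Each unknown belongs to one cell or to two cells with a common side. The vector $x_\pi$ of unknowns of a cell has $O(D^2)$ entries.*
2. *All elements of the $S_i$ and all entries and dimensions of the $M_\pi$ are moderate.*
3. *The formula is satisfiable if and only if there are $x_i\in S_i$ with $M_\pi x_\pi=0$ for all $\pi$.*

*Proof. Step 1: distribution over the cells.* Divide the variables into $k$ groups and the clauses into $k$ groups, each of at most $m^6$ elements. Cell $(i,j)$ holds two bit strings. The string $X$ has $m^6$ bits, for the variables of group $i$. The string $X'$ has $3m^6$ bits, one for each position in the clauses of group $j$.

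Cut these strings into $4m^4$ words of $D$ bits, and regard each word as an unknown in $\{0,\dots,2^D-1\}$. Adjacent cells with the same $i$ must have the same $X$, and adjacent cells with the same $j$ must have the same $X'$. We enforce this by one shared unknown per word, which both cells equate to their own copy.

Cell $(i,j)$ has to check that $X'$ satisfies the clauses of group $j$. It also has to check that each bit of $X'$ standing for a variable of group $i$ agrees with the corresponding bit of $X$. These are at most $4m^6$ conditions. Each involves at most three bits, and each bit occurs in at most three conditions. All these requirements can be met exactly when the formula is satisfiable. It remains to express the conditions of one cell in the required form.

*Step 2: routing.* Give each site in $V=\{0,\dots,m-1\}^4$ four words and at most $4m^2$ conditions. Each occurrence of a bit in a condition is a demand from the site of the bit to the site of the condition. Every site is the source of at most $12m^2$ demands and the target of at most $12m^2$.

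Take nine copies $V_0,\dots,V_8$ of $V$. For $1\le j\le4$, draw arcs from $V_{j-1}$ to $V_j$, and from $V_{j+3}$ to $V_{j+4}$, between sites that agree except possibly in coordinate $j$. A demand and a site of $V_4$ determine one path from $V_0$ to $V_8$.

We route the demands one at a time, so that no arc carries more than $b=100m$ paths. Choose the site in $V_4$ uniformly at random, and let $1\le j\le4$.

- The $j$-th arc of the new path is uniformly distributed over $m^j$ arcs. An earlier path can use one of them only if its source agrees with the present source in coordinates $j,\dots,4$. There are at most $12m^{j+1}$ such paths.
- The $(j+4)$-th arc is uniformly distributed over $m^{5-j}$ arcs. An earlier path can use one of them only if its target agrees with the present target in coordinates $1,\dots,j$. There are at most $12m^{6-j}$ such paths.

Each of the eight arcs is therefore already full with probability at most $12m/b<1/8$. So a suitable site exists, and it can be found by trying all of them.

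Let each arc carry an integer, and reserve one of its lowest $b$ binary digits for each path through the arc. The conditions of the cell become rules at the vertices. In $V_0$, the outgoing digits equal the source bits. In $V_1,\dots,V_7$, each path keeps its digit. In $V_8$, the digits delivered satisfy the conditions.

*Step 3: packing.* Color each arc by the change of its active coordinate modulo $m$. At each vertex, the outgoing arcs have distinct colors, and so do the incoming arcs. Let $q_0,\dots,q_{m-1}$ be the least powers of the first $m$ primes that are at least $2^b$. Their product $P$ is moderate. Choose $E_s\in[0,P)$ congruent to $1$ modulo $q_s$ and to $0$ modulo the other factors.

For each vertex $v$ introduce an unknown $x_v\in\{0,\dots,P-1\}$. Its residue modulo $q_s$ is the number on the outgoing arc of color $s$. For $v\notin V_0$ put

$$\sigma_v=\sum_sE_s\,x_{v(s)},$$

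where $v(s)$ is the tail of the incoming arc of color $s$. The residues of $\sigma_v$ are the incoming numbers. For $v\in V_0$ let $\sigma_v$ be the concatenation of its four words, which is also a linear expression in the unknowns.

In both cases $0\le\sigma_v<P':=mP^2$. Add an unknown $x_v'$ and the equation

$$x'_v=\sigma_v+P'x_v.$$

Since $x_v'$ determines both $\sigma_v$ and $x_v$, the rule at $v$ says that $x_v'$ lies in a certain subset of $[0,PP')$. This subset can be listed in moderate time. Each cell has used $O(m^4)=O(D^2)$ unknowns. ∎

**5.2. A Resonant Weight.** The next lemma produces a nonlocal quadratic form from a pointwise weight. Let $G$ be holomorphic and $2\pi i$-periodic near the strip $\Sigma=\{0\le\operatorname{Re}\zeta\le T\}$, and write

$$G(\zeta)=\sum_{\xi\in\mathbb Z}G_\xi e^{-\xi\zeta}.$$

Let $n=O(D^2)$, let $Z\ge2^D$ be a moderate integer, and let $1/Z\le T\le1$. Consider $\lambda(G)\in\mathbb C^n$ with components

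$$\lambda_r(G)=\sum_{|j|\le Z}\alpha_{rj}G_j,\qquad\text{where }\ \sum_{r,j}|\alpha_{rj}|\le Z.$$

Put

$$\Xi=Z^5,\qquad\xi_1=\Xi^2,\qquad\xi_{r+1}=\lceil(1+1/D)\xi_r\rceil.$$

Because $n=O(D^2)$, the frequency $\xi_n$ is moderate.

LEMMA 5.2. *There is an explicit real measure $\nu$ on one period of $\Sigma$, of moderate total variation, such that $E(G)=\int|G|^2d\nu$ has the following properties.*

1. *If $|G|\le Z\xi_n$ on $\Sigma$ and $|\lambda(G)|\le Z$, then $E(G)\ge-|\lambda(G)|^2-1/Z$.*
2. *Let $G^0$ be holomorphic and periodic, with $|G^0|\le Z$ for $-1/Z\le\operatorname{Re}\zeta\le T$ and $|\lambda(G^0)|\le Z$. Then*
$$G=G^0+\Xi^{-1}\sum_r\lambda_r(G^0)e^{-\xi_r\zeta}$$
*satisfies $E(G)\le-|\lambda(G)|^2+1/Z$.*

*Proof.* Define

$$B(s)=\prod_{r=1}^n\frac{s-\xi_r}{s+\xi_r},\qquad W(s)=\Xi^2\Big(\frac s{s+\Xi}\Big)^{2D}\big(1+\kappa B(s)^2\big),$$

where $\kappa>0$ is chosen below. Let $\mathcal P$ be the set of integers $\xi\ge\Xi$ other than $\xi_1,\dots,\xi_n$.

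For $\xi\in\mathcal P$, the factors of $|B(\xi)|$ are $\tanh(\frac12|\log(\xi/\xi_r)|)$. On either side of $\xi$, the nearest $\xi_r$ contributes at least $1/(3\xi_n)$. The $j$-th one after it contributes at least $\tanh(j/(4D))$. Since

$$-\sum_{j\ge1}\log\tanh\frac j{4D}\le-4D\int_0^\infty\log\tanh t\,dt=O(D),$$

there is a rational $\beta>0$ with moderate reciprocal such that $W\ge\Xi^2\kappa\beta$ on $\mathcal P$. We take $\kappa=Z^6\xi_n^2/\beta$, which is moderate. We also have

$$\Xi^2(1-2D/\Xi)\le W(\xi_r)\le\Xi^2,\qquad W(\xi)\ge0\ \text{ for real }\xi\ge-\Xi/4.\tag{5.1}$$

All poles of $W$ lie inside the region $\{\operatorname{Re}s\le-\Xi/2,\ |s|\le4n\xi_n\}$. On its boundary, $|B|\le2$ and $|s/(s+\Xi)|^{2D}\le2$. Integrate counterclockwise over this boundary to define

$$w(t)=\frac1{\pi i}\oint W(s)e^{2st}\,ds.$$

This is a real exponential polynomial with rational coefficients. For $t\ge0$, both $|w(t)|$ and $|w'(t)|$ are at most a moderate multiple of $e^{-\Xi t}$. Cauchy's formula gives

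$$W(\infty)+\int_0^\infty w(t)e^{-2\xi t}\,dt=W(\xi)\qquad\text{for }\xi\ge-\Xi/4.\tag{5.2}$$

The part $t>T/2$ of this integral is negligible, uniformly in $\xi$, because $\Xi T\ge Z^4$.

Let $\langle\cdot\rangle$ denote the mean over $\theta\in[0,2\pi]$, and put

$$\omega(\theta)=\sum_{r,j}\alpha_{rj}e^{-i(\xi_r-j)\theta},$$

so that $|\omega|\le Z$. We define $\nu$ by

$$E(G)=\big\langle\big(W(\infty)-2\Xi\operatorname{Re}\omega\big)|G(i\theta)|^2\big\rangle+\int_0^{T/2}w(t)\big\langle|G(t+i\theta)|^2\big\rangle\,dt.$$

Suppose that $|G|\le Z\xi_n$ on $\Sigma$. Then $|G_\xi|\le Z\xi_ne^{\xi T}$. So the modes $\xi<-\Xi/4$ have a negligible sum on the support of $\nu$, and we discard them. Split the rest into three parts: the low part $-\Xi/4\le\xi<\Xi$, the resonant part with coefficients $c_r=G_{\xi_r}$, and the part $G_{\mathcal P}$.

The mean $\langle\omega|G|^2\rangle$ collects the products $\alpha_{rj}G_\xi\overline{G_{\xi'}}$ with $\xi'-\xi=\xi_r-j$. No such product has both indices low, and none has $\xi$ resonant and $\xi'$ low. If $\xi$ is low and $\xi'$ is resonant, the gaps $\xi_{r+1}-\xi_r\ge\Xi^2/D$ force $\xi'=\xi_r$ and $\xi=j$. These products add up to $\sum_r\lambda_r(G)\bar c_r$. We bound the remaining ones using $|\omega|\le Z$. Together with (5.2) this yields, up to a negligible error,

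$$\Big|E(G)-\sum_{\xi\ge-\Xi/4}W(\xi)|G_\xi|^2+2\Xi\operatorname{Re}\sum_r\lambda_r(G)\bar c_r\Big|\le2\Xi Z|c|^2+4\Xi Z\|G_{\mathcal P}\|\,\|G\|,\tag{5.3}$$

where $\|G\|^2=\sum_\xi|G_\xi|^2$.

To prove the first assertion, write $\lambda=\lambda(G)$. By (5.1) and (5.3), up to a negligible error $E(G)$ is at least

$$\Big[\Xi^2(1-4Z^{-4})|c|^2-2\Xi|\lambda||c|\Big]+\Big[\Xi^2\kappa\beta\|G_{\mathcal P}\|^2-4\Xi Z^2\xi_n\|G_{\mathcal P}\|\Big].$$

The first bracket is at least $-|\lambda|^2-8Z^{-2}$, and the second is at least $-4Z^{-2}$.

For the second assertion, note that $|G^0_\xi|\le Ze^{-|\xi|/Z}$ for all $\xi$, and $|G^0_\xi|\le Ze^{-|\xi|T}$ for $\xi<0$. So we may discard the modes of $G^0$ with $|\xi|>Z^2$. For $|\xi|\le Z^2$, the number $W(\xi)$ is negligible, because it is at most a moderate multiple of $(2Z^{-3})^{2D}$. Now $G_{\mathcal P}=0$ and $c=\lambda/\Xi$. Hence (5.3) gives

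$$E(G)\le|\lambda|^2-2|\lambda|^2+2Z^{-2}$$

up to a negligible error. ∎

**5.3. The Hard Control Problems.**

THEOREM 5.3. *There are absolute constants $\Lambda$ and $C_0$ with the following property. From a formula of size $kD^3$ one can construct, in time $2^{C_0D}$, a problem (P) satisfying (A1)–(A4) and rational numbers $J_0$ and $\varepsilon$ such that:*

1. *$\Omega$ has $k^2$ holes, and $h_0,\varepsilon\ge2^{-C_0D}$.*
2. *The state equation is $-\Delta y=0$, $\partial_\nu y+y=u$, and $K=[-1,1]$. The function $L$ is a $C^3$ spline with rational coefficients, and $l=\mu u^2/2$ with $0<\mu<\varepsilon$.*
3. *$\inf(\mathrm P)\le J_0-2\varepsilon$ if the formula is satisfiable, and $\inf(\mathrm P)\ge J_0+2\varepsilon$ otherwise.*

*For $k=1$ the same holds with $\Omega=(0,1)^2$.*

*Proof.* We use only two properties of the state equation. Every state is harmonic with $|y|\le1$, as one sees by testing with $(y-1)^+$ and $(y+1)^-$. Conversely, every function that is harmonic near $\bar\Omega$ and satisfies $|y|+|\nabla y|\le1$ on $\bar\Omega$ is a state.

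We identify the plane with $\mathbb C$, work in a dilated domain, and rescale at the end. Each parameter below is moderate, has a moderate reciprocal, and depends only on those chosen before it.

*Step 1: points and interpolation.* Take the system of Lemma 5.1, and let $q$ be the total number of its unknowns. Choose a power $\gamma$ of $1/2$ such that $q\gamma^{1/4}$ is below a small absolute constant.

Represent the cell $\pi$ by the square of side $2+2\gamma$ with center $c_\pi=(2+2\gamma)\pi$. The unit discs about these centers are disjoint. To each unknown $x_i$ assign a point $z_i$ on a side of its cell, using the common side if it belongs to two cells. Take the $z_i$ within $\sqrt\gamma/2$ of the midpoints of the sides, and at mutual distances at least $\gamma^{3/4}$. If $x_i$ belongs to $\pi$, then

$$1+\gamma\le|z_i-c_\pi|\le1+9\gamma/8.$$

For any numbers $x_i\in S_i$ there is a rational function $F$ with

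$$F(z_i)=0,\qquad F'(z_i)=x_i\qquad\text{for all }i.\tag{5.4}$$

To see this, choose a cell $\pi$ to which $x_i$ belongs. Let $p_i$ be the point of the segment $[c_\pi,z_i]$ at distance $1-\gamma$ from $c_\pi$. Put $\varphi_i(z)=(z_i-p_i)/(z-p_i)$, and seek $F$ as a linear combination of the $\varphi_i$ and $\varphi_i^2$.

Consider the linear system for the values $F(z_i)$ and $(z_i-p_i)F'(z_i)$. Its diagonal blocks are $\begin{pmatrix}1&1\\-1&-2\end{pmatrix}$, and all its other entries are $O(\gamma^{1/4})$. By the choice of $\gamma$ it has a uniformly bounded inverse. Hence $|F|+|F'|\le M_0$ outside the discs $|z-c_\pi|<1-\gamma/2$, with a moderate $M_0$ that does not depend on the $x_i$.

Let $\ell$ be the least power of two with $\ell\ge3(k+1)$. Put $M=C\ell(M_0+1)$ with $C$ large. Our dilated domain $\Omega'$ will be $(0,\ell)^2$ with one hole removed from each unit disc. Let $\mathcal H$ be the set of harmonic functions on $\Omega'$ with $|y|\le M$. The estimates in Step 2 do not depend on the shape of the holes.

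*Step 2: reading the values.* For $y\in\mathcal H$ the function $2\partial_zy=\partial_1y-i\partial_2y$ is holomorphic. Put $t_i=2\partial_zy(z_i)$, and let $t_\pi$ be the vector of the $t_i$ that belong to $\pi$. Interior estimates give $|t_i|\le CM/\gamma$.

Let $\theta>0$ be such that the absolute row sums of all $M_\pi$ are at most $1/(10\theta)$. By Taylor's formula, we can choose $\tau>0$ so small that

$$|y(z_i)|\le\tau^2\quad\Longrightarrow\quad\Big|\frac{y(z_i+\tau)}\tau-\operatorname{Re}t_i\Big|\le\frac\theta{20q}.\tag{5.5}$$

Put $f_i(s)=\min\{1,\operatorname{dist}(s,S_i)/\theta\}$, with $f_i=1$ if $S_i$ is empty.

Choose $\Lambda_0\ge2\max_\pi\|M_\pi\|^2$, and let $R_\pi=(\Lambda_0I-M_\pi^TM_\pi)^{1/2}$. Then

$$|M_\pi t_\pi|^2=\Lambda_0|t_\pi|^2-|R_\pi t_\pi|^2.$$

Let $T=7\gamma/4$ and $G^\pi(\zeta)=(2\partial_zy)(c_\pi+e^\zeta)$. For $\gamma/2\le\operatorname{Re}\zeta\le T$, the point $c_\pi+e^\zeta$ is at distance at least $\gamma/5$ from all unit discs. Thus $|G^\pi|\le CM/\gamma$ there. Write $z_i=c_\pi+e^{\zeta_i}$. Estimating the coefficients on the two boundary lines of this strip gives

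$$|G^\pi_\xi e^{-\xi\zeta_i}|\le CM\gamma^{-1}e^{-|\xi|\gamma/4}.$$

We truncate the series $t_i=\sum_\xi G^\pi_\xi e^{-\xi\zeta_i}$ at $|\xi|\le C'D/\gamma$. The retained factors $e^{-\xi\zeta_i}$ are moderate, and the error is at most a fixed moderate number times $e^{-C'D/4}$. Apply $R_\pi$ to the truncated values. For large $C'$ this defines functionals $\lambda^\pi$ with

$$\big||\lambda^\pi(G^\pi)|^2-|R_\pi t_\pi|^2\big|\le\frac1{40k^2}\qquad\forall y\in\mathcal H.\tag{5.6}$$

By adding zero components, we may assume that all $\lambda^\pi$ have the same number $n=O(D^2)$ of components. Now choose a moderate integer $Z\ge\max\{2^D,40k^2,q,2/\gamma,CM\}$. Take it so large that each $\lambda^\pi$ has the form required in §5.2 and $|\lambda^\pi(G^\pi)|\le Z$ on $\mathcal H$. Lemma 5.2 provides forms $E_\pi$ and the frequencies $\xi_r$.

*Step 3: the holes and the functional.* Take a dyadic square grid with spacing between $1/(4\xi_n)$ and $1/(2\xi_n)$. The hole of the cell $\pi$ is the union of the closed grid squares contained in the disc $|z-c_\pi|\le1-1/\xi_n$. It is a simple staircase polygon, and it contains the concentric disc of radius $1-2/\xi_n$. This defines $\Omega'$. Interior estimates give $|G^\pi|\le Z\xi_n$ on $\Sigma$ for all $y\in\mathcal H$.

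On $\mathcal H$ define

$$I(y)=\sum_i\Big[\tau^{-4}y(z_i)^2+f_i\Big(\frac{y(z_i+\tau)}\tau\Big)\Big]+\sum_\pi\Big[\Lambda_0|t_\pi|^2+E_\pi(G^\pi)\Big].$$

By (5.6) and the first assertion of Lemma 5.2, the second sum is at least $\sum_\pi|M_\pi t_\pi|^2-1/20$.

Suppose that $I(y)<1/2$. Then each of the nonnegative quantities $\tau^{-4}y(z_i)^2$, $f_i(y(z_i+\tau)/\tau)$ and $|M_\pi t_\pi|^2$ is less than $11/20$. By (5.5), there are $x_i\in S_i$ with $|\operatorname{Re}t_i-x_i|\le2\theta$. Each entry of the integer vector $M_\pi x_\pi$ then has modulus at most $\sqrt{11/20}+1/5<1$, and so vanishes. We conclude that

$$I\ge1/2\ \text{ on }\mathcal H\quad\text{if the formula is unsatisfiable}.\tag{5.7}$$

Conversely, let $(x_i)$ solve the system, and let $F$ satisfy (5.4). Put

$$\bar y=\operatorname{Re}\Big(F(z)+\sum_\pi\sum_r\frac{\lambda_r^\pi\big(F'(c_\pi+e^{\,\cdot})\big)}{\Xi\,(1-\xi_r)}(z-c_\pi)^{1-\xi_r}\Big).$$

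On $\bar\Omega'$ we have $|z-c_\pi|^{-\xi_r}\le C$. Hence $|\bar y|+|\nabla\bar y|\le M_0+1$ there, and $\bar y\in\mathcal H$.

The terms added for one cell are negligible, with their derivatives, at every $z_i$ and on the annuli of all other cells. Indeed, these points satisfy $|z-c_\pi|\ge1+\gamma/5$. So the second assertion of Lemma 5.2 applies in each cell, up to a negligible error. Moreover, $\bar y(z_i)$ and $t_i-x_i$ are negligible. By (5.5) and (5.6), each of the two sums in $I(\bar y)$ is at most $1/20$ plus a negligible quantity. Thus

$$I(\bar y)\le1/5\quad\text{if the formula is satisfiable}.\tag{5.8}$$

*Step 4: an integral functional.* We have $|2\partial_zy|=|\nabla y|$. So the second sum in $I$ equals $\int|\nabla y|^2d\nu'$, where $\nu'$ is a measure of moderate total variation, supported at distance at least $1/\xi_n$ from $\partial\Omega'$.

Let $\psi$ be a $C^4$ piecewise polynomial probability density, supported in a disc of radius $s_0$ about the origin. By interior derivative estimates, the average

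$$\int\psi(v)\,I(y(\cdot+v))\,dv$$

differs from $I(y)$ by at most $1/100$ on $\mathcal H$, for some $s_0$ with moderate reciprocal. Since $\Delta(y^2)=2|\nabla y|^2$, this average equals $\int_{\Omega'}L_0(z,y(z))\,dz$, where

$$L_0(z,y)=\tfrac12(\Delta\psi*\nu')(z)\,y^2+\sum_i\Big[\tau^{-4}\psi(z-z_i)\,y^2+\psi(z-z_i-\tau)f_i(y/\tau)\Big].$$

For $|y|\le M$, the function $L_0$ has a moderate bound and a moderate Lipschitz constant. Quadrature evaluates it in moderate time to any accuracy whose reciprocal is moderate.

Put $\Omega=\Omega'/\ell$ and $L_1(x,y)=\ell^2L_0(\ell x,My)$ for $|y|\le1$. Continue $L_1$ as a constant in $y$ for $|y|>1$. Every state $y$ gives an element $My(\cdot/\ell)$ of $\mathcal H$. By the choice of $M$, the function $\bar y$ arises from a state in this way.

Replace $L_1$ by a quartic spline quasi-interpolant with rational coefficients, on a moderately fine grid, with uniform error at most $1/100$. Let $L$ be this spline multiplied by a rational $\sigma>0$ with moderate reciprocal. Choose $\sigma\le1$ so that $L$ and its derivatives up to order three are bounded by $1$. Finally, take $\mu>0$ with moderate reciprocal and $\mu|\Gamma|\le\sigma/100$.

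By (5.7) and (5.8), $\inf(\mathrm P)\le\sigma/4$ in the satisfiable case, and $\inf(\mathrm P)\ge9\sigma/20$ otherwise. We put $J_0=7\sigma/20$ and $\varepsilon=\sigma/20$.

Cutting each grid square into two triangles gives (A1). Integration along horizontal segments gives

$$\|y\|^2_{L^2(\Omega)}\le2\|y\|^2_{L^2(\Gamma)}+2\|\nabla y\|^2_{L^2(\Omega)},$$

and so (A4) holds with an absolute constant. Assumptions (A2) and (A3) hold by construction.

*Step 5: the unit square.* Let $k=1$, and take instead $\Omega'=\{|z-c_\pi|>1-1/\xi_n\}\cup\{\infty\}$. The proofs of (5.7) and (5.8) are unchanged.

Let $f$ map the unit square conformally onto the unit disc, with the center going to $0$. This is an elliptic function, holomorphic near the closed square. The map $\Psi=c_\pi+(1-1/\xi_n)/f$ takes the square onto $\Omega'$. Use

$$L_1(x,y)=|\Psi'(x)|^2L_0(\Psi(x),My).$$

The function $L_0$ is supported in $|z-c_\pi|\le2$, and $\Psi$ has bounded derivatives on the preimage of this set.

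The rational function that defines $\bar y$ vanishes at infinity. By the maximum principle, its derivative with respect to the disc variable $f$ is at most $C(M_0+1)$. Hence $\bar y\circ\Psi/M$ is a state. The rest of Step 4 applies as before, with a fixed triangulation of the square. ∎

COROLLARY 5.4. *Let $\Lambda$ be as in Theorem 5.3, and consider the task of approximating $\inf(\mathrm P)$ within $\varepsilon$ under (A1)–(A4).*

1. *Under ETH there is an absolute constant $c>0$ such that no algorithm performs this task in time*
$$O\Big(\exp\Big(c\sqrt{g+1}\,\log^3\frac1{\varepsilon h_0}\Big)\Big).$$
*This remains true, with the same $c$, if $\Omega$ is required to be the unit square, or to have $k^2$ holes for any fixed $k\ge1$.*
2. *With $g$ unrestricted the task is NP-hard, even if $1/\varepsilon$ and $1/h_0$ are polynomially bounded in the length of the input.*

*Proof.* Fix $k$, and let a formula of large size $N$ be given. Choose the least $m$ with $km^6\ge N$. Then $kD^3\le2N$ and $k\le2^D$. For the problem of Theorem 5.3,

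$$\sqrt{g+1}\,\log^3\frac1{\varepsilon h_0}\le CkD^3\le2CN,$$

with $C$ independent of $k$. An approximation within $\varepsilon$ decides the formula. Queries to the spline $L$ are answered in time polynomial in $2^D$ and in the length of the query. An algorithm as in the first assertion would therefore decide the formula in time $2^{O(cN)+O(D)}$. For small $c$ this contradicts ETH.

For the second assertion take $m=\lceil\sqrt{\log_2N}\,\rceil$ and $k=\lceil N/D^3\rceil$. Then $k\le2^D\le N^2$ for large $N$, and the construction of Theorem 5.3 is a polynomial time reduction. ∎
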